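# Derivative Action, Affine Improving Maps, and Global Convergence to Nash Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study continuous-time fictitious play and gradient play in which players react to empirical frequencies and to an approximate derivative of them. Shamma and Arslan characterized when such derivative action makes a Nash equilibrium locally stable, and asked when convergence is global. We prove that one approximate differentiator and a constant matrix gain give convergence from every initial condition whenever the game has an affine "improving map" with a single fixed point. This class contains every finite game with a unique correlated equilibrium, for any number of players, as well as the Shapley and Jordan games and all games near them. The result allows exact best responses and extends to potential games and to discrete-time play. For the original scalar gain, we show that gradient play in the Shapley and Jordan games is globally stable under fast differentiation exactly when the gain lies strictly between 1/2 and 2. For fictitious play with a scalar gain, local stability does not imply global convergence.**

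## I. Overview

This paper concerns repeated play of a finite game by players who observe one another's actions but evaluate only their own utilities. The question is whether a simple adjustment rule reaches a Nash equilibrium from *every* starting point.

In fictitious play (FP), each player best responds to the empirical frequencies of the others. In gradient play (GP), each player takes a projected gradient step instead. Both can fail to converge, as in the games of Shapley [17] and Jordan [12]. Hart and Mas-Colell [8] showed that such failures are unavoidable for smooth uncoupled dynamics without auxiliary states. Best response dynamics can fail even when the correlated equilibrium is unique [21].

Shamma and Arslan [16] let the players also use an approximate derivative of the empirical frequencies. Their Theorems 3.6 and 4.2 determine the derivative gains that make an equilibrium locally stable. Their global theorem assumes exact derivatives, and its implicit equation already requires the current strategies to form an equilibrium. They close by asking which games dynamic compensation can handle, and for which games convergence is global.

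Later work on linear compensation follows two lines. Toonsi and Shamma [18], [19] proved that every regular completely mixed equilibrium is stabilized by some game-dependent compensator, and that no compensator in their class serves all games. The stability obtained is local. Global results for anticipatory and related dynamics cover monotone games [3], games whose failure of monotonicity is suitably bounded [4], [5], and potential games [11]. Extragradient-type iterations converge under the Minty condition and its weak form [2], [15]. Mechanisms of other kinds include multiple time scales [13], randomized search [7], and updates that read the entire payoff table [23]. The last two apply to general games, but they are not forms of FP or GP.

We keep the state variables of [16] and prove three results.

1. With a constant matrix gain, derivative action FP and GP converge globally in every game with a suitable affine improving map (Theorem 3.1). This covers Minty games, potential games, all games with a unique correlated equilibrium, and the four games simulated in [16]. It also covers games in which the local criterion of [16] rejects every scalar gain.
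2. For the unmodified GP equations of [16] in the Shapley and Jordan games, the local criterion is also the exact criterion for global stability (Theorem 4.1).
3. For the unmodified FP equations, the corresponding statement is false (Proposition 4.1).

As in [16], [18], [19], the gain is chosen for the game. It need not be retuned under small changes of the utilities in the setting of Proposition 3.1.

Several ingredients come from earlier work. Improving maps that act on each player separately are the dual vectors of Hart and Schmeidler [9] and Myerson [14]. Viossat [22] applied these to games with a unique correlated equilibrium. Affine maps of the whole profile are used by Zhang et al. [25] to define a relaxed solution concept. The gap function in our proof is a standard Lyapunov function for best response dynamics [10], and Section IV uses multipliers in the manner of Zames and Falb [24]. The main new step is to convert an improving map into a derivative gain by solving a Lyapunov equation.

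Section II gives the setup. Sections III and IV treat matrix and scalar gains, respectively, and Section V concludes.

**Notation**

— $\Delta(m)$ is the probability simplex in $\mathbb R^m$, with vertices $\mathbf v_s$, and $\Pi_\Delta$ is the Euclidean projection onto it.

— $\mathcal H(s)=-s^T\log s$ is the entropy, extended continuously to the boundary.

— $j=\sqrt{-1}$, and a bar denotes complex conjugation.

## II. Setup

### A. Static Game

There are $n$ players, and player $i$ has $m_i$ actions. Let $X=\prod_i\Delta(m_i)$, and let $E$ be the span of $X-X$. The utilities are
$$\mathcal U_i(x)=x_i^Tf_i(x_{-i})+\tau\mathcal H(x_i),\qquad \tau\ge0,$$
where $f_i$ lists the expected payoffs of the actions of player $i$. We regard $f=(f_1,\dots,f_n)$ as a polynomial map, defined also outside $X$. Nash equilibria are taken with respect to the $\mathcal U_i$, so they are exact equilibria of the finite game when $\tau=0$.

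### B. Derivative Action

Let $p$ be the strategies, $q$ the empirical frequencies, and $r$ a filtered copy of $q$. We consider
$$\dot q=p-q,\qquad \dot r=\lambda(q-r),\qquad z=f(q+\gamma\dot r)+G\dot r,\tag{1}$$
where $q(0),r(0)\in X$ and $G:E\to E$ is a constant linear gain. Derivative action FP (DAFP) and derivative action GP (DAGP) are given by
$$\text{DAFP: }\ p_i\in\arg\max_{s\in\Delta(m_i)}\{s^Tz_i+\tau\mathcal H(s)\},\qquad \text{DAGP: }\ p_i=\Pi_\Delta[q_i+z_i].$$
For DAGP we take $\tau=0$. Put $\kappa=0$ for DAFP and $\kappa=1$ for DAGP.

DAFP with $\tau=0$ is an upper semicontinuous differential inclusion with compact convex values. Solutions therefore exist, and our statements concern all of them. Whatever the gains, the rest points are exactly the pairs $(x,x)$ with $x$ a Nash equilibrium.

The approximate dynamics of [16] are the case $G=0$. Consider a game with pairwise interactions and a completely mixed equilibrium. Suppose the Jacobian of standard GP on $E$ is nonsingular, with eigenvalues $a_l+jb_l$. By [16, Theorem 4.2 and Section V], DAGP with $G=0$ is locally exponentially stable for all large $\lambda$ if and only if
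$$\max_l\frac{a_l}{a_l^2+b_l^2}<\gamma<\frac1{\max_l a_l}.\tag{2}$$
For DAFP with $\tau>0$ and $\max_l a_l>0$, the criterion of [16, Theorem 3.6] is (2) with the eigenvalues of standard FP and with $\gamma/(1-\gamma)$ in place of $\gamma$.

### C. Improving Maps

*Definition 2.1:* An affine map $\phi:X\to X$ is *improving* if there are weights $\beta_i>0$ such that
$$g(x):=\sum_i\beta_i\big[\mathcal U_i(\phi_i(x),x_{-i})-\mathcal U_i(x)\big]\ge0\qquad\text{for all }x\in X.$$
It is *strictly improving* if $g(x)\ge c|x-x^*|^2$ for some $c>0$ and some fixed point $x^*$ of $\phi$.

The component $\phi_i$ may depend on the strategies of all players. Through Section III, norms, adjoints, and gradients refer to the inner product $\langle a,b\rangle=\sum_i\beta_ia_i^Tb_i$. With $h(x)=\tau\sum_i\beta_i\mathcal H(x_i)$, we have
$$g(x)=\langle f(x),\phi(x)-x\rangle+h(\phi(x))-h(x).$$

We will assume that some improving map satisfies one of two conditions.

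**(A)** $\phi$ has exactly one fixed point.

**(B)** $g\ge c\,|\Pi_E(f-\nabla\Phi)|^2$ on $X$ for some $c>0$ and some $C^2$ function $\Phi$, where $\Pi_E$ is the orthogonal projection onto $E$.

A strictly improving map satisfies (A), because $g$ vanishes at every fixed point. For $\tau=0$, the existence of a *constant* improving map is the weighted Minty condition, which holds in two-player zero-sum games and in monotone games. In a weighted potential game, the identity map satisfies (B).

## III. Dynamic FP and GP with a Matrix Gain

### A. Construction of the Gain

Choose a fixed point $x^*$ of $\phi$, and write $\phi(x)-x=Q(x-x^*)$ with $Q:E\to E$ linear.

*Lemma 3.1: There are linear maps $S,P:E\to E$, with $P$ self-adjoint and positive semidefinite, such that*
$$\langle Sw,w\rangle\ge|w|^2,\qquad\langle Sw,Qe\rangle=-\langle Pw,e\rangle\qquad(w,e\in E).\tag{3}$$
*Under (A), $P$ is positive definite.*

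*Proof:* The powers of $I+Q$ map the bounded spanning set $X-X$ into itself, so they are bounded. Hence the eigenvalues of $I+Q$ lie in the closed unit disc, and the eigenvalue 1, if present, is semisimple. It follows that $E=\ker Q\oplus E_1$, where $E_1=\operatorname{ran}Q$, and that $Q_1=Q|_{E_1}$ is Hurwitz.

Since $Q_1^{-1}$ is also Hurwitz, there is a positive definite $P_1$ on $E_1$ with
$$P_1Q_1^{-1}+(Q_1^{-1})^*P_1=-2I.$$
Decompose $w=w_0+w_1$ and $e=e_0+e_1$ along the direct sum, and define
$$\langle Sw,e\rangle=2\langle w_0,e_0\rangle-2\langle P_1w_1,Q_1^{-1}e_1\rangle,\qquad\langle Pw,e\rangle=2\langle P_1w_1,e_1\rangle.$$
Then $\langle Sw,w\rangle=2|w_0|^2+2|w_1|^2\ge|w|^2$, and the second relation in (3) is immediate.

Every limit point of the Cesàro averages of an orbit of $\phi$ is a fixed point. Under (A), all these averages converge to $x^*$. The Cesàro averages of the powers of $I+Q$ then tend to zero, so $\ker Q=\{0\}$. ∎

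### B. Global Convergence

*Theorem 3.1: Suppose the game has an improving map satisfying (A) or (B). There are $k_0$ and $\lambda_0$ such that, for all $k\ge k_0$ and $\lambda\ge\lambda_0$, the gains*
$$\gamma=1-1/\lambda,\qquad G=\kappa I-kS\tag{4}$$
*have the following properties, for DAFP and for DAGP.*

1) *Along every solution, $q-r\to0$, $\int_0^\infty|p-q|^2dt<\infty$, and every limit point of $q$ is a Nash equilibrium. If there are finitely many equilibria, $q$ converges to one of them.*

2) *If $\phi$ is strictly improving, then $q$ and $r$ converge exponentially to $x^*$ from every initial condition.*

*Proof:* Take $k,\lambda\ge2$. Constants denoted by $C$ do not depend on $k$ or $\lambda$.

*Step 1: Change of variables.* Let $\hat r$ solve $\dot{\hat r}=\lambda(q-\hat r)$ with $\hat r(0)=q(0)$. Put
$$w=\dot{\hat r},\qquad y=q+\gamma w=\hat r+w,\qquad d=p-y,\qquad e=y-x^*.$$
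Differentiation gives
$$\dot w=\lambda d-w,\qquad\dot y=\lambda d,\qquad p-q=d+\gamma w=w+\dot w/\lambda.\tag{5}$$
Since $y(0)=q(0)$ and $\dot y=\lambda(p-y)$, the point $y$ stays in $X$, as does $\hat r$. Also $r-\hat r=e^{-\lambda t}(r(0)-q(0))$, so
$$z=f(y)+Gw+\varepsilon(t),\qquad|\varepsilon|+|\dot\varepsilon|=O(e^{-\lambda t}).$$
We write $\lesssim$ for an inequality that holds for almost every $t>0$ up to an additive $O(e^{-\lambda t})$. If $\tau>0$, then $y$ and $\hat r$ are interior for $t>0$, so $h$ can be differentiated along them.

*Step 2: The gap function.* Let $\zeta=z+\kappa q$ and $\psi(x)=\frac\kappa2|x|^2-h(x)$. In both dynamics, $p$ maximizes $\langle\zeta,x\rangle-\psi(x)$ over $X$. Denote the maximum by $\psi^*(\zeta)$, and define
$$W=\psi^*(\zeta)-\langle\zeta,y\rangle+\psi(y)\ge0.$$

The Lipschitz function $t'\mapsto\psi^*(\zeta(t'))-\langle\zeta(t'),p(t)\rangle$ has a minimum at $t'=t$. Thus $\frac d{dt}\psi^*(\zeta)=\langle\dot\zeta,p\rangle$ almost everywhere. Convexity gives $\frac d{dt}\psi(y)\le\lambda(\psi(p)-\psi(y))$. Together these yield
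$$\dot W\le\langle\dot\zeta,d\rangle-\lambda W.$$
By (4) and (5),
$$\dot\zeta/\lambda=Df(y)d+(\kappa I-kS)(d-w/\lambda)+\kappa(d+\gamma w)/\lambda+\dot\varepsilon/\lambda.$$
The first relation in (3) now gives
$$\dot W/\lambda\lesssim-W-(k-C)|d|^2+C(1+k/\lambda)|w||d|.\tag{6}$$

*Step 3: Lower bounds on the gap.* For every $x\in X$,
$$W\ge\big\langle f(y)-kSw-\tfrac\kappa\lambda\dot w+\varepsilon,\ x-y\big\rangle+h(x)-h(y).\tag{7}$$
For DAFP, this follows from the definition of $W$. For DAGP, the first argument of the inner product equals $\zeta-p$, by (5). Then (7) follows from $W=\langle\zeta-p,d\rangle+\frac12|d|^2$ and the projection inequality $\langle\zeta-p,x-p\rangle\le0$.

Take $x=\phi(y)$ in (7), so that $x-y=Qe$. By (3) and (5),
$$-\langle Sw,Qe\rangle=\langle Pw,\hat r-x^*\rangle+\langle Pw,w\rangle,\qquad\tfrac1\lambda\langle\dot w,Qe\rangle=\tfrac1\lambda\tfrac d{dt}\langle w,Qe\rangle-\langle w,Qd\rangle.$$
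Therefore the function
$$V_1=\tfrac k2\langle P(\hat r-x^*),\hat r-x^*\rangle-\tfrac\kappa\lambda\langle w,Qe\rangle$$
satisfies
$$\dot V_1\lesssim W-g(y)-k\langle Pw,w\rangle+C|w||d|.\tag{8}$$

Under (B), we also take $x=\hat r$ in (7), so that $x-y=-w$. Condition (B) and Young's inequality give
$$\langle f(y),w\rangle\le\tfrac d{dt}\Phi(\hat r)+C|w|^2+\tfrac12g(y).$$
Concavity gives $h(y)-h(\hat r)\le\frac d{dt}h(\hat r)$. Hence $V_2=\frac\kappa{2\lambda}|w|^2-\Phi(\hat r)-h(\hat r)$ satisfies
$$\dot V_2\lesssim W+\tfrac12g(y)-(k-C)|w|^2.\tag{9}$$

*Step 4: Dissipation.* Under (A), let $\mathcal V=V_1+3W/\lambda$, and let $\alpha>0$ be the least eigenvalue of $P$. Otherwise, let $\mathcal V=V_1+V_2+3W/\lambda$ and $\alpha=1$. In either case, (6), (8), and (9) give
$$\dot{\mathcal V}\lesssim-W-\tfrac12g(y)-(\alpha k-C)|w|^2-3(k-C)|d|^2+C(1+k/\lambda)|w||d|.$$
Divided by $k$, the last three terms form a quadratic form that tends to $-\alpha|w|^2-3|d|^2$ as $k,\lambda\to\infty$. So for $k\ge k_0$ and $\lambda\ge\lambda_0$,
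$$\dot{\mathcal V}\lesssim-D,\qquad D:=W+\tfrac12g(y)+|w|^2+|d|^2.\tag{10}$$

Since $\mathcal V$ is bounded, $D$ is integrable. By (5), $p-q$ is square integrable. The functions $W$, $g(y)$, and $w$ are uniformly continuous in time, so they tend to zero. In particular, $q-r\to0$ and $q-y\to0$.

Let $x$ be a limit point of $q$. Since $W\to0$, the point $x$ maximizes $\langle f(x)+\kappa x,\cdot\rangle-\psi$ over $X$. For either value of $\kappa$, this is the Nash condition. The limit set of $q$ is connected, which completes the proof of 1).

If $\phi$ is strictly improving, then $e\to0$ and $\mathcal V\to0$. Moreover, $D\ge\rho\mathcal V$ for some $\rho\in(0,\lambda)$. Hence (10) bounds $\mathcal V(t)$ above by a multiple of $e^{-\rho t}$. Integrating (10) from $t$ to infinity gives
$$\int_t^\infty(|e|^2+|w|^2)\,dt'=O(e^{-\rho t}).$$
Since $e$ and $w$ are Lipschitz in time, both are $O(e^{-\rho t/3})$. This proves 2). ∎

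### C. Games with a Unique Correlated Equilibrium

*Theorem 3.2: Let $\tau=0$. In every finite game with a unique correlated equilibrium, DAFP and DAGP with suitable gains (4) converge to the Nash equilibrium from every initial condition.*

*Proof:* We verify (A) by the dual vector construction of [9], [14], [22]. Let $u_i$ be the payoffs at pure profiles. Define a matrix $A$, with rows indexed by a player $i$ and two distinct actions $s,t$ of that player, and columns indexed by pure profiles $a$, by
$$A_{ist,a}=\mathbf 1_{\{a_i=s\}}\big(u_i(t,a_{-i})-u_i(a)\big).$$
The correlated equilibria are the probability vectors $\mu$ with $A\mu\le0$.

Tucker's theorem [20] provides, for any real matrix $A$, vectors $\mu,\eta\ge0$ such that
$$A\mu\le0,\qquad A^T\eta\ge0,\qquad\eta-A\mu>0$$
componentwise. By uniqueness, $\mu$ is a nonnegative multiple of $\bigotimes_ix_i^*$, where $x^*$ is the Nash equilibrium. If $x_{it}^*>0$, then $(A\mu)_{ist}=0$ for every $s\ne t$, and so $\eta_{ist}>0$.

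For small $\delta>0$, the map
$$\phi_i(x)=x_i+\delta\sum_{s\ne t}\eta_{ist}\,x_{is}(\mathbf v_t-\mathbf v_s)$$
is a Markov transition on the actions of player $i$. An action in the support of $x_i^*$ can be reached from every other action, so the stationary distribution is unique. Thus $\phi$ has one fixed point. With unit weights,
$$g(x)=\delta\,(A^T\eta)^T\textstyle\bigotimes_ix_i\ge0.$$
Theorem 3.1 now applies. ∎

### D. Examples: The Shapley and Jordan Games

Player indices in this subsection are cyclic.

*1) Permutation games.* Let $f_i=M_ix_{i+1}$, where the $M_i$ are $m\times m$ permutation matrices and $M_1\cdots M_n$ is an $m$-cycle. The Shapley game is an instance with $(n,m)=(2,3)$, and the Jordan game is an instance with $(n,m)=(3,2)$.

Write $f(x)=Mx$, and take $\phi(x)=Mx$ with unit weights. This map preserves $h$, and its only fixed point is the uniform profile. Moreover,
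$$g(x)=|Mx|^2-\langle Mx,x\rangle=\tfrac12|Mx-x|^2.$$
Since $M-I$ is nonsingular on $E$, the map is strictly improving for every $\tau\ge0$.

The remaining examples have $\tau=0$.

*2) The modified Shapley game of [16].* Write the two strategies as $x$ and $y$. Then $f_1=(3y_2,y_3,y_1)$ and $f_2=(x_2,x_3,x_1)$, with equilibrium $x^*=(1,1,1)/3$ and $y^*=(3,1,3)/7$. Take unit weights and
$$\phi_1=\tfrac19(2+7y_2,\ 7y_3,\ 7y_1),\qquad\phi_2=(x_2+\tfrac27x_3,\ \tfrac37x_3,\ x_1+\tfrac27x_3).$$
In the coordinates $x-x^*=(b-\frac a2,-b-\frac a2,a)$ and $y-y^*=(t-\frac s2,s,-t-\frac s2)$,
$$g=\tfrac9{14}a^2+2b^2+\tfrac{49}{18}s^2+\tfrac{14}9t^2+a(\tfrac14s-\tfrac32t)+b(t-\tfrac72s).$$
Minimizing over $a$ and $b$ leaves $\frac76s^2+\frac76st+\frac59t^2$, which is positive definite. So $\phi$ is strictly improving.

*3) The modified Jordan game of [16].* Identify each strategy with the probability of its first action. The parameters are $(a^1,a^2,a^3)=(2,1,\frac13)$, and $x^*=(\frac14,\frac23,\frac12)$. With $e=x-x^*$, the payoff advantage of the first action of player $i$ is $-(1+a^i)e_{i+1}$.

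The map $\phi_i=x_i^*-\frac23e_{i+1}$ preserves $[0,1]^3$. With weights $1/(1+a^i)$,
$$g=\tfrac23\sum_ie_i^2+\sum_ie_ie_{i+1}\ge\tfrac16\sum_ie_i^2.$$

*4) A game that no scalar gain stabilizes.* Take three players with two actions each, put $e_i=x_{i1}-x_{i2}$, and let
$$\mathcal U_i=-\delta_ie_i(e_{i+1}+\tfrac14e_{i-1}),\qquad\delta=(1,1,\tfrac1{32}).$$
The map $e_i\mapsto-e_{i+1}$, with weights $1/\delta_i$, gives
$$g=\sum_ie_i^2+\tfrac32\sum_ie_ie_{i+1}\ge\tfrac14\sum_ie_i^2.$$
So Theorem 3.1 yields global exponential convergence.

On the other hand, a positive multiple of the GP Jacobian has characteristic polynomial $\mu^3-\frac{17}{64}\mu+\frac{65}{2048}$. This is negative at $\mu=\frac14$, so the Jacobian has a positive real eigenvalue $a$. Criterion (2) would require $1/a<\gamma<1/a$.

### E. Robustness and Smoothing

*Proposition 3.1: Suppose a game with $\tau=0$ has a strictly improving map whose fixed point is completely mixed. For each of DAFP and DAGP, one choice of $(G,\gamma,\lambda)$ gives global exponential convergence to equilibrium in all sufficiently close games. For DAFP, it does so for all sufficiently small $\tau\ge0$.*

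*Proof:* By Theorem 3.1, $x^*$ is an equilibrium, so $\Pi_Ef(x^*)=0$. Replacing $\phi$ by $(1-\delta)\phi+\delta x^*$ therefore changes $g$ by $O(\delta|x-x^*|^2)$. Hence we may assume that $\phi(X)$ lies in the relative interior of $X$.

The Hessian form of $g$ at $x^*$ is $2\langle Df(x^*)e,Qe\rangle$, and it is positive definite. Thus $\Pi_EDf(x^*)$ is nonsingular on $E$. For nearby payoffs $\tilde f$ and small $\tau$, the implicit function theorem gives a point $\tilde x$ near $x^*$ with $\Pi_E(\tilde f+\nabla h)(\tilde x)=0$.

The map $\tilde\phi(x)=x+Q(x-\tilde x)$ preserves $X$. The associated function $\tilde g$ and its derivative along $E$ vanish at $\tilde x$. Also, $\tilde g$ is uniformly close to $g$ on $X$ and $C^2$-close to $g$ on a fixed neighborhood of $x^*$. So $\tilde\phi$ is strictly improving.

Under (A), the quantities $S$, $k_0$, and $\lambda_0$ depend only on $Q$, the weights, and a bound on $Df$. They can therefore be chosen uniformly. ∎

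This proposition applies to all the examples of Section III-D.

### F. Discrete-time Play

At stage $\ell\ge0$, let the players draw actions $a(\ell)$ from the DAFP or DAGP strategies, computed with $\lambda(q-r)$ in place of $\dot r$. Starting from $r(0)=q(0)$, they update
$$q(\ell+1)=q(\ell)+\frac{\mathbf v_{a(\ell)}-q(\ell)}{\ell+\lambda},\qquad r(\ell+1)=r(\ell)+\frac{\lambda(q(\ell)-r(\ell))}{\ell+\lambda}.$$

*Corollary 3.1: Under the hypotheses and gains of Theorem 3.1, if the game has finitely many Nash equilibria, then $q(\ell)$ converges almost surely to one of them.*

*Proof:* The point $y=r+\lambda(q-r)$ moves toward $\mathbf v_{a(\ell)}$ with step $\lambda/(\ell+\lambda)\le1$. So $(r,y)$ stays in $X\times X$. It is a stochastic approximation of (1), with steps of order $1/\ell$ and bounded martingale difference noise.

By [1, Theorem 3.6], its limit set is almost surely internally chain transitive. By [1, Proposition 3.27], such a set lies in a finite set $\Lambda$ if some continuous function is nonincreasing along solutions and strictly decreases along those starting outside $\Lambda$.

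When $(r(0),y(0))\in X\times X$, the proof of Theorem 3.1 applies with $\hat r=r$ and $\varepsilon=0$. Then (10) has no error term, and $W+|w|^2$ vanishes only at rest points. So $\mathcal V$ is such a function, with $\Lambda$ the set of rest points. The limit set is connected, and hence is a single rest point. ∎

## IV. Dynamic FP and GP with a Scalar Gain

We now set $G=0$, so that (1) is exactly the system of [16]. We use unit weights.

### A. DAGP in the Shapley and Jordan Games

In both games, $f(x)=Mx$ with $M$ orthogonal, $MX=X$, and $Mx^*=x^*$. The eigenvalues of $M$ on $E$ are $e^{\pm j\pi/3},e^{\pm2j\pi/3}$ in the Shapley game and $e^{\pm j\pi/3},-1$ in the Jordan game. In both cases, (2) reads $\frac12<\gamma<2$.

*Theorem 4.1: In the Shapley game and in the Jordan game, the equilibrium of DAGP with $G=0$ is globally asymptotically stable for all large $\lambda$ if and only if $\frac12<\gamma<2$.*

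The proof uses the functions
$$T_\lambda(\omega,\mu)=\frac{j\omega-\mu\big(1+\frac{\gamma\lambda j\omega}{\lambda+j\omega}\big)}{1+j\omega},\qquad Z(\omega,\mu)=1+\sigma\omega^2-\mu e^{-j\omega\theta},$$
and the following lemma, which is proved in Section IV-B.

*Lemma 4.1: For each $\gamma\in(\frac12,2)$, there are $\theta,\sigma\ge0$ and $c>0$ such that $\operatorname{Re}(\bar ZT_\lambda)\ge c$ for all large $\lambda$, all real $\omega$, and all the eigenvalues $\mu$ listed above.*

*Proof of Theorem 4.1:* DAGP is linear near the equilibrium, so (2) gives both necessity and local stability. It remains to prove global attraction.

Put $x=p-x^*$ and $\nu=\Pi_E(q+z-p)$. Both are bounded and Lipschitz in time. The projection inequality states that $\langle\nu(t),p(t)-s\rangle\ge0$ for every $s\in X$. Taking $s=Mp(t-\theta)$ gives
$$\langle\nu(t),x(t)-Mx(t-\theta)\rangle\ge0\qquad(t\ge\theta).\tag{11}$$
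It also gives $\langle\nu(t)-\nu(t'),x(t)-x(t')\rangle\ge0$ for all $t,t'$, and hence
$$\langle\dot\nu,\dot x\rangle\ge0\quad\text{almost everywhere}.\tag{12}$$

By (1), up to a decaying transient, $\nu$ is the output of a stable linear filter with input $x$. On the $\mu$-eigenspace of $M$, the frequency response of this filter is $-T_\lambda$.

For $R>1+\theta$, let $x_R$ be $x$ multiplied by the piecewise linear cutoff that equals 1 on $[1,R]$ and vanishes outside $[0,R+1]$. Let $\nu_R$ be the response of the filter to $x_R$ from rest. Define
$$I_R=\int_{\mathbb R}\big[\langle\nu_R(t),x_R(t)-Mx_R(t-\theta)\rangle+\sigma\langle\dot\nu_R(t),\dot x_R(t)\rangle\big]\,dt.$$
The integrand is bounded uniformly in $R$ and vanishes outside $[0,R+1+\theta]$. On $[1,R]$, the difference $\nu-\nu_R$ and its derivative decay exponentially in $t$, uniformly in $R$. So (11) and (12) bound $I_R$ below by a constant independent of $R$.

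Since $M$ is unitarily diagonalizable, Parseval's identity and Lemma 4.1 give
$$I_R\le-c\int|x_R|^2dt.$$
Thus $x$ is square integrable. Being Lipschitz, it tends to zero, and then $q$ and $r$ tend to $x^*$. ∎

### B. The Frequency Inequality

*Proof of Lemma 4.1:* By conjugation, it suffices to treat $\mu=a+jb$ with $b\ge0$. As $\lambda\to\infty$, $T_\lambda$ converges uniformly on bounded frequency intervals to
$$T=\frac N{1+\omega^2},\qquad N=\omega^2(1-\gamma\mu)-\mu+j\omega\big(1+(1-\gamma)\mu\big).$$
Also, uniformly in $\lambda$,
$$T_\lambda=1-\gamma\mu\xi+O(1/|\omega|),\qquad\xi=\frac\lambda{\lambda+j\omega},\qquad|\xi-\tfrac12|=\tfrac12.\tag{13}$$
It is therefore enough to prove that $\operatorname{Re}(\bar ZT)>0$ at every frequency, and to obtain from (13) a positive lower bound for large $|\omega|$.

**Case 1: $\frac9{16}\le\gamma<2$.** Take $\theta=\sigma=0$. Then
$$\operatorname{Re}(\bar ZN)=(1-a)\big(1+(1+\gamma)\omega^2\big)-(2-\gamma)b\omega.$$
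Since $a\le\frac12$, the discriminant is negative when $3(2-\gamma)^2<4(1+\gamma)$. This holds on the stated range. For large $|\omega|$, use $|1-\mu|\le2(1-a)$ to obtain
$$\operatorname{Re}\big[(1-\bar\mu)(1-\gamma\mu\xi)\big]=1-a+\gamma\operatorname{Re}[(1-\mu)\xi]\ge(1-a)(1-\gamma/2)>0.$$

**Case 2: $\gamma=\frac12+\epsilon$ with $0<\epsilon\le\frac1{16}$.** Let $\omega_0=2/\sqrt3$ and $\chi_0=\arctan\omega_0$. Define $\theta$ and $\sigma$ by
$$\theta\omega_0=\chi_0,\qquad(1+\sigma\omega_0^2)\cos(\pi/3-\chi_0)=1.$$
Then $\theta=0.74224\ldots$ and $\sigma=0.01376\ldots$. For large $|\omega|$, (13) gives $\operatorname{Re}T_\lambda\ge\frac14$ and $|T_\lambda|\le2$, so the term $\sigma\omega^2$ supplies the required bound.

Put $\vartheta=\arg T$ and $J=\arg\mu-\theta\omega$. What remains to be shown is
$$(1+\sigma\omega^2)\cos\vartheta>\cos(J-\vartheta).\tag{14}$$
Each of the following conditions implies (14):

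- (i) $\operatorname{Re}N>0$, $\omega\ne0$, and $|\tan\vartheta|\le0.165|\omega|$. This suffices because $0.165^2<2\sigma$.
- (ii) $-\pi/2<\vartheta\le0$ and $0<J<2\pi+2\vartheta$.

*Eigenvalue $\mu=-1$.* Here $N=1+(1+\gamma)\omega^2+j\gamma\omega$, so $|\tan\vartheta|\le0.225$. For $|\omega|\ge1.4$, use (i). For $|\omega|\le1.4$, the left side of (14) is positive and the right side is negative.

*Eigenvalue $\mu=e^{2j\pi/3}$.* Here $b=\sqrt3/2$, and
$$\operatorname{Re}N=(1+\tfrac\gamma2)\omega^2-(1-\gamma)b\omega+\tfrac12,\qquad-\operatorname{Im}N=\gamma b\omega^2-\tfrac{1+\gamma}2\omega+b.$$
Both expressions are positive. The ratio $-\operatorname{Im}N/\operatorname{Re}N$ is at most $2$ for all $\omega$, at most $0.65$ for $\omega\le-2.6$, and at most $0.4$ for $\omega\ge2.6$. Each of these assertions is a quadratic inequality in $\omega$ that is affine in $\gamma$, and it holds at $\gamma=\frac12$ and at $\gamma=\frac9{16}$.

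The first bound gives (ii) on $[-2.6,2.6]$. The second gives (ii) on $[-4,-2.6]$ and (i) for $\omega\le-4$. The third gives (i) for $\omega\ge2.6$.

*Eigenvalue $\mu=e^{j\pi/3}$.* Again $b=\sqrt3/2$, and now
$$T=\frac{\mu\,(b\omega-1-j\epsilon\omega)}{1+j\omega}.$$
We consider three frequency ranges.

(a) Let $\omega=-v\le0$. Then $\vartheta=\arctan v-2\pi/3-\rho$ with $0\le\rho\le\epsilon/b<0.073$. The left side of (14) is at least
$$(1+\sigma v^2)\cos(2\pi/3+0.073-\arctan v).$$
This exceeds $-0.62$ on $[0,2.5]$ and is increasing for $v\ge2.5$. The right side of (14) equals $-\cos(\theta v-\arctan v+\rho)$. The function $\theta v-\arctan v$ is convex, vanishes at zero, and exceeds $-0.1$. Evaluation at the endpoints therefore gives the following bounds, which prove (14).

| $v$ | $[0,2.5]$ | $[2.5,4.6]$ | $[4.6,5.2]$ | $[5.2,5.5]$ | $[5.5,\infty)$ |
|---|---|---|---|---|---|
| Left side at least | $-0.62$ | $0.60$ | $0.88$ | $0.96$ | $1.01$ |
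| Right side at most | $-0.73$ | $0.54$ | $0.84$ | $0.94$ | $1$ |

(b) Let $0\le\omega\le1.55$. Put $\chi=\arctan\omega$ and $\delta=\pi/3-\chi>0$. Then
$$\sqrt{1+\omega^2}\,\operatorname{Re}(\bar ZT)=(b\omega-1)\operatorname{Re}Y+\epsilon\omega\operatorname{Im}Y,\qquad Y=(1+\sigma\omega^2)e^{j\delta}-e^{j(\delta-J)}.\tag{15}$$

We first show that $\operatorname{Re}Y$ has the sign of $\omega-\omega_0$. For $\omega>\omega_0$, this follows from $(1+\sigma\omega^2)\cos\delta>1$. For $\omega<\omega_0$, put $\eta=\chi_0-\chi$. Concavity of $\arctan$ and the bound $\omega_0-\omega\le7\eta/3$ give
$$0\le\chi-\theta\omega=\theta(\omega_0-\omega)-\eta\le\eta.$$
Since $\delta-J=\theta\omega-\chi$, it follows that
$$(1+\sigma\omega^2)\cos\delta\le\frac{\cos(\pi/3-\chi_0+\eta)}{\cos(\pi/3-\chi_0)}<\cos\eta\le\cos(\delta-J).$$
So the first term in (15) is positive, except at $\omega_0$, where it vanishes.

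If $J>0$, then $\operatorname{Im}Y>0$, and (15) is positive. If $J\le0$, then $\omega>1.41$ and $\cos\delta>0.995$. Hence $\operatorname{Re}Y\ge0.0136\,\omega^2$ and $\operatorname{Im}Y\ge J$, so (15) is at least
$$\omega\big[0.0136\,\omega(b\omega-1)-(\theta\omega-\pi/3)/16\big].$$
The bracket decreases on $[1.41,1.55]$ and exceeds $0.0007$ at $1.55$.

(c) Let $\omega\ge1.55$, and put $u=\sqrt3\,\omega>2.68$. Then
$$\operatorname{Re}N=\tfrac14(u-2)(u+1)+\tfrac\epsilon6u(3-u),\qquad\sqrt3\operatorname{Im}N=\tfrac14(u-2)(3-u)-\tfrac\epsilon2u(u+1).$$
Condition (i) follows from $\sqrt3\,|\operatorname{Im}N|<0.165\,u\operatorname{Re}N$. By convexity in $\epsilon$, it suffices to check this at the two endpoints. At $\epsilon=0$, it reads $|u-3|<0.165\,u(u+1)$, which holds. At $\epsilon=\frac1{16}$, it reads
$$27u^2-117u+144<0.165\,u\,(23u^2-21u-48).$$
The right side minus the left side is increasing in $u$ and is positive at $u=2.68$. ∎

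### C. DAFP in the Jordan Game

For the Jordan game, the eigenvalues of standard FP have largest real part $1/(4\tau)-1$. For small $\tau$, every gain admitted by [16, Theorem 3.6] therefore satisfies $\gamma<4\tau$. Such gains are too small to remove the known cycle of the best response dynamics [6], [12].

*Proposition 4.1: There is a $\tau_0>0$ such that, for $0<\tau<\tau_0$, $0\le\gamma\le4\tau$, and every $\lambda>0$, DAFP with $G=0$ in the Jordan game has solutions that do not converge to the equilibrium.*

*Proof:* Put $e_i=q_{i1}-q_{i2}$, so that the equilibrium is $e=0$, and take $r(0)=q(0)$. The approximate derivative of $e_i$ is a low-pass filtered copy of $\dot e_i$, and is thus bounded by 2. Hence
$$\dot e_i=-\tanh\frac{e_{i+1}+\varepsilon_i(t)}{2\tau}-e_i,\qquad|\varepsilon_i|\le8\tau.\tag{16}$$
This family of equations is invariant under $L(e)=-(e_3,e_1,e_2)$. Let
$$B=\{(0,-a,b):\ 0.1\le a\le1,\ 0.15\le b\le1\}.$$

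As $\tau\to0$, any sequence of solutions of (16) starting in $B$ has a subsequence that converges uniformly on $[0,1]$ to a solution of $\dot e_i\in-\operatorname{Sign}(e_{i+1})-e_i$. The limit moves along a straight line toward $(1,-1,-1)$. Its third coordinate crosses zero transversally at time $\log(1+b)$, at a point whose image under $L$ is
$$\Big(0,\ -\frac b{1+b},\ \frac{a+b}{1+b}\Big).$$
Here $b/(1+b)>0.13$ and $(a+b)/(1+b)>0.21$.

By compactness, for small $\tau$, every solution of (16) starting in $B$ reaches $L^{-1}B$ after a time in $[0.1,1]$. By symmetry and induction, $|e(t)|\ge0.15$ at arbitrarily large times. ∎

By contrast, Theorem 3.1 and Section III-D give global exponential convergence in this game for every $\tau\ge0$.

## V. Concluding Remarks

A single approximate differentiator with a constant gain suffices for global convergence in a class that contains the Minty games, the potential games, all games with a unique correlated equilibrium, and the standard counterexamples to FP. Under the hypotheses of Theorem 3.1, the players can use exact best responses and reach exact equilibria.

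These hypotheses are sufficient, and we do not claim that they are necessary. Our only exact global criterion is Theorem 4.1, which concerns two particular games. It remains open whether some linear compensator gives global convergence in every game with a unique regular Nash equilibrium. It is also open how players could efficiently learn the gain (4) in the course of play.

## References

[1] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, **44**:328–348, 2005.

[2] J. Diakonikolas, C. Daskalakis, and M.I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In *AISTATS*, 2021.

[3] M.J. Fox and J.S. Shamma. Population games, stable games, and passivity. *Games*, **4**:561–583, 2013.

[4] D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.

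[5] B. Gao and L. Pavel. On passivity, reinforcement learning and higher-order learning in multi-agent finite games. arXiv:1808.04464, 2018.

[6] A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, **11**:279–303, 1995.

[7] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, **60**:135–154, 2007.

[8] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, **93**:1830–1836, 2003.

[9] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, **14**:18–25, 1989.

[10] J. Hofbauer and W.H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, **144**:1665–1693, 2009.

[11] T. Jeng and N.C. Martins. Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov. arXiv:2610.04086, 2026.

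[12] J.S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, **5**:368–386, 1993.

[13] D.S. Leslie and E.J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability*, **13**:1231–1251, 2003.

[14] R.B. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, **21**:183–202, 1997.

[15] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. In *ICLR*, 2022.

[16] J.S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control*, **50**:312–327, 2005.

[17] L.S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

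[18] S.A. Toonsi and J.S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium—except when they do. arXiv:2304.04282, 2023.

[19] S.A. Toonsi and J.S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.

[20] A.W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, pages 3–18. Princeton University Press, 1956.

[21] Y. Viossat. Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. *Mathematical Social Sciences*, **56**:27–43, 2008.

[22] Y. Viossat. Properties and applications of dual reduction. *Economic Theory*, **44**:53–68, 2010.

[23] Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811, 2026.

[24] G. Zames and P.L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, **6**:89–108, 1968.

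[25] B.H. Zhang, I. Anagnostides, E. Tewolde, R.E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
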